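\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\up}{up}

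\title{Testing and Fitting Equal-Variance DAG Models:\\
A Quadratic Gap between Statistics and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equal error variances make a Gaussian directed acyclic graph (DAG) identifiable, and the DAG can then be read off the covariance matrix in cubic time. We determine how many observations are needed to check this assumption when the ordering is unknown and edges may be weak. With $p$ variables, $p/\delta$ observations are necessary and sufficient, up to logarithmic factors, to detect a Kullback--Leibler departure of size $\delta\le1$. A polynomial-time test based on the top-down algorithm works with $O(\delta^{-1}p^2\log p)$ observations. We prove that this exponent is optimal: for $\delta$ below a universal constant, no polynomial-time test works with $p^{2-\epsilon}/\delta$ observations unless $\NP=\RP$. The same gap arises in finding an ordering under which the model fits. We further show that, unless $\NP=\RP$, no polynomial-time algorithm samples from the order posterior of Chang, Cai and Zhou, even when the data come from a well-conditioned equal-variance model with at most three parents per node. The hardness proofs build models whose covariance matrices encode the solution of an exact cover problem, but whose samples can be simulated without knowing it.
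\end{abstract}

\section{Introduction}\label{sec:intro}

We consider Gaussian linear structural equation models on a directed acyclic graph (DAG) with $p$ nodes. In general, observational data determine such a DAG at best up to Markov equivalence. \citet{peters2014} showed that it is fully identified when all errors have the same variance. The assumption also brings fast algorithms. The top-down method of \citet{chen2019} repeatedly selects the node of smallest conditional variance, and \citet{ghoshal2018} proceed from the other end of the ordering. If in-degrees are bounded and all nonzero edge weights stay away from zero, a sample size of order $\log p$ is enough to recover the DAG \citep{gao2022,daskalakis2025}. Likelihood methods for the model were analyzed by \citet{vandegeer2013} and \citet{aragam2019}, under a condition that separates the fit of every wrong ordering from that of the true one.

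\citet{chang2024} proposed to use equal variances as a computational device in Bayesian structure learning. Their posterior on orderings distinguishes Markov equivalent DAGs, and in their experiments Markov chain Monte Carlo (MCMC) explores it much faster than a score equivalent posterior. Their work leaves two questions open. The first is whether the assumption can be checked; in their analysis of single-cell data, they had no way to tell how well it holds. The second is whether it really makes the posterior tractable. They bound the acceptance probability of single moves when signals are weak, a regime they regard as the more realistic one, but obtain no bound on the mixing time. \citet{chang2025} later showed that, under an additional condition on conditional variances, the population score has no strict local optima with respect to insertion moves.

Little seems to be known about the first question. \citet{peters2014} suggest comparing information criteria with and without the constraint. \citet{strieder2023} describe the model as a union of $p!$ manifolds and invert likelihood ratio tests inside it, in problems with up to twelve variables. Sample sizes for testing discrete Bayesian networks were studied by \citet{canonne2017}. We are not aware of a result on the power attainable against the equal variance hypothesis with unknown DAG. As for the second question, the hardness theorems of \citet{chickering1996} and \citet{chickering2004} concern discrete models and do not apply. In fact no population-level argument can apply, because the top-down method decides the hypothesis and recovers the DAG from the exact covariance matrix.

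We answer both questions in the worst case. A departure from the model is measured by its Kullback--Leibler divergence $\delta$, which is a function of the minimum trace used in the likelihood methods above. Up to logarithmic factors, the optimal sample size for detecting it is $p/\delta$ (Theorem~\ref{thm:stat}). The test that attains this rate searches over all orderings. Replacing the search by the top-down method gives a polynomial-time test that works with about $p^2/\delta$ observations (Theorem~\ref{thm:td}). Neither test requires sparsity, faithfulness, or a bound on eigenvalues or edge weights. Our main result is that the loss of a factor $p$ is unavoidable: unless $\NP=\RP$, the exponent $2$ cannot be lowered by any polynomial-time procedure, either for testing the model or for finding an ordering under which it fits (Theorem~\ref{thm:hard}). The same reduction shows that the posterior of \citet{chang2024} cannot be sampled in polynomial time on correctly specified data, whether $n$ is a small or a large power of $p$ (Theorem~\ref{thm:post}). This covers every choice of proposal, tempering scheme and warm start.

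Computational gaps in hypothesis testing are usually derived from average-case conjectures such as the hardness of planted clique \citep{berthet2013,ma2015}. Ours rests on a worst-case assumption, as does the lower bound of \citet{zhang2014} for sparse regression. The construction borrows three ideas. Moment matching is a standard route to minimax lower bounds \citep{lepski1999}, and it is known to make some composite hypotheses almost as hard to test as to estimate \citep{blanchard2018}. Our matching distributions are those behind the degree lower bound of \citet{minsky1969} for an OR of ANDs; see \citet{bogdanov2016} for the interpretation of such bounds as secret sharing. Finally, generating data without the witness they depend on is the simulation paradigm of zero-knowledge proofs \citep{goldreich1991}.

\section{Testing equal variances with unknown ordering}\label{sec:test}

\subsection{Notation and terminology}

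Let $[p]=\{1,\dots,p\}$ with $p\ge2$, and let $\bbS^p$ be the set of orderings of $[p]$, where $\sigma(k)$ is the node in position $k$. When $\sigma$ is clear, $i\prec j$ means that $i$ precedes $j$. A matrix $B$ is consistent with $\sigma$ if $B_{ij}\neq0$ implies $i\prec j$, and its DAG has the edge $i\to j$ whenever $B_{ij}\ne0$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\TV$ for total variation distance. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are universal. For matrices, $O(\cdot)$ refers to the operator norm. If a matrix has boundedly many nonzero entries in each row and column, this is equivalent to an entrywise bound.

\subsection{Problem specification}

The rows of the $n\times p$ data matrix $X$ are independent copies of $\sX\sim\Nor(0,\Sigma)$, where $\Sigma$ is positive definite. The structural equation model $\sX=B^\T\sX+\mathsf e$, with $\mathsf e\sim\Nor(0,\Omega)$ and $\Omega$ diagonal, has covariance matrix
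\[
\Sigma(B,\Omega)=(I-B^\T)^{-1}\Omega(I-B)^{-1}.
\]
The equal variance hypothesis states that $\Sigma=\Sigma(B,\omega I)$ for some $\omega>0$ and some $B$ consistent with an ordering.

Let $\omega_j^\sigma$ be the conditional variance of $\sX_j$ given its predecessors in $\sigma$, so that $\prod_j\omega_j^\sigma=\det\Sigma$. Let $\Delta_\sigma(\Sigma)$ be the minimum of $\mathrm{KL}\{\Nor(0,\Sigma)\,\|\,\Nor(0,\Sigma(B,\omega I))\}$ over $\omega>0$ and $B$ consistent with $\sigma$. Minimizing over $B$ by least squares gives, with $\psi(x)=e^x-1-x$,
\begin{equation}\label{eq:Delta}
\Delta_\sigma(\Sigma)=\min_{t\in\mathbb R}\frac12\sum_{j=1}^p\psi(\log\omega_j^\sigma-t)
=\frac p2\log\frac{p^{-1}\sum_j\omega_j^\sigma}{(\det\Sigma)^{1/p}}.
\end{equation}
Put $\Delta(\Sigma)=\min_\sigma\Delta_\sigma(\Sigma)$. The minimizers are the minimum-trace orderings of \citet{aragam2019}. Given $\delta\in(0,1]$, we wish to test
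\[
H_0\colon\Delta(\Sigma)=0\qquad\text{against}\qquad H_1\colon\Delta(\Sigma)\ge\delta.
\]
For example, $H_1$ holds with a constant $\delta$ if under every ordering some two error variances differ by a fixed factor.

Our upper bounds hold for all $\Sigma$, while our lower bounds hold on small classes. Let $\cS_p(d)$ consist of the matrices $\Sigma(B,\Omega)$ with eigenvalues in $[1/2,2]$ for which the DAG of $B$ has maximum in-degree at most $d$. Let $\cS_p^=(d)$ be the subclass obtained with $\Omega=I$. A test \emph{succeeds on $\cS_p(d)$} if it accepts with probability at least $2/3$ for every $\Sigma\in\cS_p^=(d)$, and rejects with probability at least $2/3$ for every $\Sigma\in\cS_p(d)$ with $\Delta(\Sigma)\ge\delta$.

\subsection{Optimal sample size}

Let $\RSS(j\mid S)$ be the residual sum of squares from regressing column $j$ of $X$ on the columns in $S$. For $n\ge p$, define
\[
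\hat\ell_k^\sigma=\log\frac{\RSS(\sigma(k)\mid\sigma(1),\dots,\sigma(k-1))}{n-k+1},\qquad
\hat\rho(\sigma)=\Big\{\sum_{k=1}^p(\hat\ell_k^\sigma-\bar\ell)^2\Big\}^{1/2},
\]
where $\bar\ell=p^{-1}\sum_k\hat\ell_k^\sigma$. This mean does not depend on $\sigma$, since the residual sums of squares multiply to $\det(X^\T X)$. Put $\eta=(72\,n^{-1}\log p)^{1/2}$. The \emph{exhaustive test} finds a minimizer $\hat\sigma$ of $\hat\rho$ and accepts if $\hat\rho(\hat\sigma)\le\sqrt p\,\eta$. We consider the event
\begin{equation}\label{eq:correct}
\{\text{the test accepts if }\Delta(\Sigma)=0\}\cap\{\Delta_{\hat\sigma}(\Sigma)<\delta\text{ if the test accepts}\}.
\end{equation}
On this event the test makes no error, and acceptance comes with an ordering under which the model fits.

\begin{theorem}[Statistical limit]\label{thm:stat}
Let $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $n\ge300\,\delta^{-1}p\log p$, then for every $\Sigma$ the exhaustive test satisfies \eqref{eq:correct} with probability at least $1-p^{-1}$.
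\item[(ii)] If $p\ge C$ and $n\le c\,\delta^{-1}p/(\log p)^7$, then no test succeeds on $\cS_p(45)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{pf:upper} and~\ref{pf:stat} in the supplementary material.
\end{proof}

\begin{remark}
By part (ii), a bound on the in-degree does not make the assumption testable at the logarithmic sample sizes at which it is commonly used. We have not tried to optimize the constant $45$ or the power of the logarithm.
\end{remark}

\subsection{A top-down test}

The top-down ordering of \citet{chen2019} is defined recursively: $\hat\sigma(k)$ minimizes $\RSS(j\mid\hat\sigma(1),\dots,\hat\sigma(k-1))$ over the nodes $j$ not yet chosen. A pivoted Cholesky factorization computes it in $O(np^2)$ operations. The \emph{top-down test} accepts if $\hat\rho(\hat\sigma)\le6p\eta$.

\begin{theorem}\label{thm:td}
Let $\delta\in(0,1]$. If $n\ge3600\,\delta^{-1}p^2\log p$, then for every $\Sigma$ the top-down test satisfies \eqref{eq:correct} with probability at least $1-2p^{-1}$.
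\end{theorem}
\begin{proof}
See Section~\ref{pf:upper} in the supplementary material.
\end{proof}

\begin{remark}
Under $H_0$ the greedy choice bounds each $\hat\ell_k^{\hat\sigma}-\bar\ell$ by $O(\eta)$, but only from above. These numbers sum to zero, so many small excesses may be offset by a deficit of order $p\eta$ at a single node. The next section shows that no efficient algorithm avoids this accumulation.
\end{remark}

\section{Computational lower bounds}\label{sec:hard}

\subsection{Hiding an exact cover in the data}

An algorithm is \emph{efficient} if it runs in time polynomial in $n$ and $p$. It may be randomized, and it receives the entries of $X$ rounded to polynomially many binary digits.

An \emph{exact cover instance} of size $N$ is a list $T_1,\dots,T_N$ of three-element subsets of $[N]$ such that each element lies in exactly three of them. A set $P\subseteq[N]$ is a \emph{packing} if the triples $T_s$, $s\in P$, are disjoint, and an \emph{exact cover} if they partition $[N]$. Deciding whether an instance has an exact cover is $\NP$-complete \citep{gonzalez1985}. Hence, if this can be decided in randomized polynomial time with bounded error, then $\NP=\RP$ \citep{ko1982}.

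\begin{proposition}\label{prop:red}
There are universal constants $\delta_0\in(0,1)$, $N_0$ and $C_0$ with the following property. Consider an instance of size $N\ge N_0$, and let $n\ge1$, $\delta\in(0,\delta_0]$ and $p$ satisfy
\[
p>\bar p:=C_0N^2(\log p)^5(1+\sqrt{n\delta}).
\]
To each packing $P$ one can assign a random matrix $\Sigma_P\in\cS_p(3)$ such that the following hold, where $Q_P$ is the law of $X$ when $\Sigma_P$ is drawn first and $n$ rows are then drawn from $\Nor(0,\Sigma_P)$.
\begin{enumerate}
\item[(i)] If $P$ is an exact cover, then $\Sigma_P\in\cS_p^=(3)$, and all but at most $\bar p$ nodes of its DAG are isolated.
\item[(ii)] $\TV(Q_P,Q_\emptyset)\le1/10$ for every packing $P$.
\item[(iii)] There is an efficient map $\sigma\mapsto P(\sigma)$ such that, for every packing $P$ and every realization of $\Sigma_P$, the inequality $\Delta_\sigma(\Sigma_P)<\delta$ implies that $P(\sigma)$ is an exact cover.
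\item[(iv)] Rounded data from $Q_\emptyset$ can be generated efficiently, up to total variation error $1/100$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Sections~\ref{sec:constr} and~\ref{pf:red} in the supplementary material.
\end{proof}

\begin{remark}
The idea is as follows. With unit error variances, the $j$-th diagonal entry of $\Sigma^{-1}$ is $1+\sum_iB_{ji}^2$. Squared weights therefore behave like a flow whose total out of each node is observed with noise of order $n^{-1/2}$. We use strong edges to write the exact cover constraints as conditions on these totals. The flow through a strong edge is then split among many weak edges and returned to its source through small random graphs, which we call valves. Reversing a circulating flow changes no total, but a DAG cannot carry such a flow. A valve is designed so that it contains no directed path between its ends, although noisy observations cannot tell it from a graph that does. The data then do not reveal the directions of the strong edges. With $p$ nodes, this hides a squared weight of almost $p/\sqrt n$, which corresponds to a divergence of almost $p^2/n$.
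\end{remark}

\subsection{Optimality of the top-down method}

The main result of the paper is the following converse to Theorem~\ref{thm:td}.

\begin{theorem}[Computational limit]\label{thm:hard}
Fix a rational $\epsilon\in(0,1)$. Let $\delta=\delta(p)\in(0,\delta_0]$ be a rational sequence computable in time polynomial in $p$, with $1/\delta$ polynomially bounded, and let $n=\lfloor p^{2-\epsilon}/\delta\rfloor$. Unless $\NP=\RP$, there is
\begin{enumerate}
\item[(i)] no efficient test that succeeds on $\cS_p(3)$ for all large $p$;
\item[(ii)] no efficient estimator $\hat\sigma$ that satisfies $\Delta_{\hat\sigma}(\Sigma)<\delta$ with probability at least $1/3$, for all large $p$ and all $\Sigma\in\cS_p^=(3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given an instance of size $N$, put $p=N^{\lceil5/\epsilon\rceil}$. Then $\bar p\le2C_0p^{1-\epsilon/10}(\log p)^5<p$ for large $N$, and $n$ is polynomial in $N$. Generate $X$ from $Q_\emptyset$ by Proposition~\ref{prop:red}(iv).

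Suppose a test as in (i) exists, and apply it to $X$. If there is an exact cover $P$, then $Q_P$ is a mixture over $\cS_p^=(3)$, so the test accepts with probability at least $2/3-1/10-1/100>0.55$. If there is none, then $\Delta(\Sigma_\emptyset)\ge\delta$ for every realization by Proposition~\ref{prop:red}(iii), so the test accepts with probability at most $1/3+1/100<0.35$. This decides the instance with bounded error.

Suppose an estimator as in (ii) exists, and check whether $P(\hat\sigma)$ is an exact cover. If an exact cover $P$ exists, the check is passed with probability at least $1/3$ under $Q_P$, and thus with probability at least $1/3-0.11$ on the generated data. Otherwise it is never passed. Repeating the procedure decides the instance.
\end{proof}

\begin{remark}
For a small constant $\delta$, both tasks can be solved with $O(p\log p)$ observations, and efficiently with $O(p^2\log p)$ observations, but not efficiently with $p^{2-\epsilon}$. The difficulty does not come from variable selection, since all parent sets of size three can be enumerated. The hard models do contain weak edges, as they must in view of the recovery guarantees cited in Section~\ref{sec:intro}.
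\end{remark}

\subsection{Posterior sampling on the order space}

Let $\cG_p^\sigma(\din)$ be the set of DAGs consistent with $\sigma$ that have maximum in-degree at most $\din$. Write $\RSS(G)=\sum_j\RSS(j\mid\mathrm{Pa}_j(G))$, where $\mathrm{Pa}_j(G)$ is the parent set of $j$, and let $|G|$ be the number of edges. The posterior of \citet{chang2024} is
\begin{equation}\label{eq:post}
\begin{gathered}
\pi_n(\sigma)\propto\max_{G\in\cG_p^\sigma(\din)}e^{\phi(G)},\\
\phi(G)=-|G|\Big\{c_0\log p+\frac12\log\Big(1+\frac\alpha\gamma\Big)\Big\}-\frac{\alpha pn+\kappa}2\log\RSS(G).
\end{gathered}
\end{equation}
We fix any hyperparameters $\alpha\in(0,1)$, $\gamma>0$, $c_0\ge0$, $\kappa\ge0$ and $\din\ge3$.

\begin{theorem}[Hardness of posterior sampling]\label{thm:post}
Fix a rational $\vartheta>0$, and let $n=\lceil p^\vartheta\rceil$. Unless $\NP=\RP$, there is no efficient algorithm whose output ordering has a conditional law $\nu_X$, given $X$, such that $\bbE\,\TV(\nu_X,\pi_n)\le1/2$ for all large $p$ and all $\Sigma\in\cS_p^=(3)$.
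\end{theorem}
\begin{proof}
See Section~\ref{pf:post} in the supplementary material.
\end{proof}

\begin{remark}
In particular, unless $\NP=\RP$, no MCMC sampler with efficient initialization and efficient steps approaches \eqref{eq:post} within polynomially many iterations uniformly over $\cS_p^=(3)$. The proof also applies to finding a posterior mode. The case $\vartheta<1$ is the high-dimensional setting $p\gg n$. The theorem concerns the least favorable true model, so it does not conflict with the good mixing that \citet{chang2024} observe on randomly generated DAGs. It shows that identifiability, sparsity and bounded eigenvalues are not enough to explain that behavior.
\end{remark}

\newpage
\appendix
\begin{center}
{\LARGE Supplementary material}
\end{center}

\section{Constructions}\label{sec:constr}

Throughout, $r=\lceil2\log p\rceil\ge2$ and $L=4r^2$. Weak edges have weight $\beta>0$, and $w=\beta^2$. We specify a model by a matrix $F$ consistent with some ordering and a positive diagonal matrix $\Omega$, and take $B=F\Omega$. Then $B$ and $F$ have the same DAG, and
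\begin{equation}\label{eq:prec}
\Theta:=\Sigma(B,\Omega)^{-1}=\Omega^{-1}-F-F^\T+F\Omega F^\T.
\end{equation}
For an orientation $D$ of a graph, $\out_j(D)$ is the out-degree of node $j$.

\subsection{Ladders}

A \emph{ladder} consists of two paths $u_1,\dots,u_r$ and $v_1,\dots,v_r$, called rails, and of $r$ rungs. Rung $i$ is a path with $L$ edges from $u_i$ to $v_i$ through new nodes. The forward direction is that of increasing index on a rail, and from $u_i$ to $v_i$ on a rung. A ladder has $r(L+1)$ nodes, and each of its cycles contains at least two whole rungs.

Given $Z\in\{0,\dots,2r\}$, orient the ladder as follows. Both rails point forward. Independently for each $i$, a uniformly chosen set of
\[
t_i=(Z-2i+1)^2<L
\]
edges of rung $i$ points backward, and the other edges of that rung point forward. Let $\mu_0$ and $\mu_+$ be the laws of this orientation when $Z\sim\mathrm{Binomial}(2r,1/2)$ is conditioned to be even and odd, respectively.

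Under $\mu_0$ we have $1\le t_i<L$ for all $i$, so no rung is a directed path in either direction. Under $\mu_+$ exactly one $t_i$ is zero. Exactly one rung is then a directed path, and there is a unique directed path from $u_1$ to $v_r$. Let $\mu_-$ be the law obtained from $\mu_+$ by reversing that path from $u_1$ to $v_r$. All three laws give acyclic orientations, because at most one rung is a directed path.

\begin{lemma}\label{lem:match}
The directions of any set of fewer than $r$ rung edges have the same joint law under $\mu_0$ and $\mu_+$.
\end{lemma}
\begin{proof}
Prescribe the directions of $k$ edges of rung $i$, of which $l$ point backward. Given $Z$, the probability of this pattern is $(t_i)_l(L-t_i)_{k-l}/(L)_k$, where $(x)_l$ is the falling factorial. This is a polynomial of degree $2k$ in $Z$. A pattern on fewer than $r$ edges therefore has conditional probability $f(Z)$ for a polynomial $f$ of degree less than $2r$. The claim follows from the identity $\sum_{z=0}^{2r}(-1)^z\binom{2r}{z}f(z)=0$.
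\end{proof}

\subsection{Valves}

A \emph{valve} between two terminal nodes $h$ and $z$ consists of two ladders, with rails $(u_i),(v_i)$ and $(u_i'),(v_i')$, two buffer nodes $g$ and $g'$, and five connecting edges. In the \emph{state} $h\Rightarrow z$, the connecting edges are
\[
h\to g\to u_1,\qquad v_r\to v_r',\qquad u_1'\to g'\to z,
\]
the first ladder has law $\mu_0$, and the second independently has law $\mu_-$. The state $z\Rightarrow h$ is the mirror image: the connecting edges are reversed, the first ladder has law $\mu_-$, and the second has law $\mu_0$. The \emph{idealized} version of either state uses $\mu_+$ in place of $\mu_0$. Nodes other than $h$ and $z$ are called \emph{inner}. There are $2r(L+1)+2\le9r^3$ of them, each of degree at most three.

\begin{lemma}\label{lem:valve}
(i) The vector of out-degrees of the inner nodes has the same law in the two idealized states.

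(ii) In either non-idealized state, the valve is acyclic and has no directed path from one terminal to the other. Each inner node has at most two parents, and each buffer has exactly one.
\end{lemma}
\begin{proof}
In the idealized state $h\Rightarrow z$, the connecting edges and the distinguished paths of the two ladders form a directed path from $h$ to $z$. Reversing it produces a sample of the idealized state $z\Rightarrow h$ and changes no inner out-degree. This proves (i).

For (ii), consider the state $h\Rightarrow z$. The ladders are acyclic and the connecting edges are bridges. A directed path from $h$ to $z$ would contain a whole rung of the first ladder, and the connecting edges exclude a path from $z$ to $h$. It remains to see that each node of degree three has an outgoing edge. In the first ladder, a rail edge or the edge $v_r\to v_r'$ serves. The nodes of the second ladder have the same out-degrees as after the reversal used in (i), and after that reversal the same reason applies.
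\end{proof}

\subsection{The model associated with a packing}\label{sec:model}

Fix an instance of size $N$ and an integer $m\ge2$ with $mw\le1/2$. Define nonnegative weights by
\[
b_k^2=1-(1+w)^{-k}\quad(0\le k<m),\qquad W=b_{m-1}^2+w.
\]
Since $kw/(1+kw)\le b_k^2\le kw$, we have
\begin{equation}\label{eq:b}
mw/2\le W\le mw,\qquad\text{and also}\qquad(1+w)b_k^2=b_{k-1}^2+w\quad(1\le k<m).
\end{equation}
We use the orthogonal matrix
\[
U=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},
\]
whose rows and columns are indexed, for each triple $T_s$, by the elements of that triple.

For each element $a$, create a node $y_a$ and \emph{hubs} $h_{a,1},\dots,h_{a,m}$. For each pair $(s,a)$ with $a\in T_s$, create a \emph{port} $q_{s,a}$ and a \emph{leg} $z_{s,a,1},\dots,z_{s,a,m}$. Join them as in the following table.
\begin{center}
\begin{tabular}{lll}
\hline
Connection, directed as for $s\in P$ & Range & Weight\\
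\hline
edge $z_{s,a,k}\to z_{s,a,k+1}$ & $1\le k<m$ & $b_k$\\
edge $z_{s,a,m}\to q_{s,a'}$ & $a'\in T_s$ & $\sqrt W\,U_{aa'}$\\
edge $q_{s,a}\to y_a$ & & $\sqrt W$\\
valve $h_{a,k}\Rightarrow z_{s,a,k}$ & $1\le k\le m$ & $\beta$ on every edge\\
\hline
\end{tabular}
\end{center}
Let $J$ be the symmetric weight matrix of the underlying undirected graph. The number of nodes is
\begin{equation}\label{eq:p0}
p_0\le4N+4Nm+27Nmr^3\le28Nmr^3.
\end{equation}
Given a packing $P$, define $F$ and $\Omega$ in four steps.
\begin{enumerate}
\item For $s\in P$, use the directions and valve states in the table. For $s\notin P$, use the opposite directions and states. Orient the valves independently, and let $D$ be the resulting orientation of their union. Each directed edge gives an entry of $F$ equal to its weight.
\item For $s\in P$, $a\in T_s$ and $2\le k\le m$, let $u_1'\to g'\to z_{s,a,k}$ be the last two edges of the valve ending at $z_{s,a,k}$. Add the edge $z_{s,a,k-1}\to g'$ with weight $b_{k-1}\beta$, and the edge $z_{s,a,k-1}\to u_1'$ with weight $b_{k-1}\beta^2$.
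\item Join any two nodes that have a common child in $D$ by an edge of weight $\beta^2$. Direct these edges along a topological ordering, chosen by a fixed rule, of the graph obtained after Step 2.
\item For each element $a$ not covered by $P$, set $\Omega^{-1}$ equal to $1-W$ at $y_a$ and to $1+w$ at each hub $h_{a,k}$. All other error variances equal $1$.
\end{enumerate}
The matrix $\Sigma_P$ is the covariance matrix of this model, padded with $p-p_0$ isolated nodes of unit variance.

Let $E(D)$ be the diagonal matrix with entry $w\out_j(D)$ at each inner node $j$ and zero elsewhere. Define $\Lambda=I-J+\Lambda_0$, where $\Lambda_0$ is diagonal with entries
\[
2W\text{ at }y_a,\quad W\text{ at }q_{s,a},\quad b_{k-1}^2+w\text{ at }z_{s,a,k},\quad w\text{ at }h_{a,k},\quad0\text{ at inner nodes}.
\]
The matrix $\Lambda$ depends on neither $P$ nor $D$.

\begin{lemma}\label{lem:model}
The construction gives a DAG with in-degree at most three and total degree at most $C$. On the $p_0$ constructed nodes, its precision matrix satisfies $\Theta=\Lambda+E(D)+O(\beta^3)$.
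\end{lemma}
\begin{proof}
\emph{Acyclicity.} The edges in the first three rows of the table are consistent with the following ordering: the legs with $s\in P$ by increasing $k$, their ports, the nodes $y_a$, the other ports, and the other legs by decreasing $k$. Suppose there is a directed cycle after Step 2. It does not consist of inner nodes only. By Lemma~\ref{lem:valve}(ii), each maximal run of inner nodes on it must be entered by a Step 2 edge from some $z_{s,a,k-1}$ and left at $z_{s,a,k}$. Replacing each run by the edge $z_{s,a,k-1}\to z_{s,a,k}$ gives a closed directed walk that contradicts the ordering above. So Step 3 is well defined, and it preserves acyclicity.

\emph{Degrees.} Each buffer has only one parent in $D$, so Step 3 joins inner nodes only. The bounds for the other nodes, and the bound on total degrees, are then immediate. A buffer pointing to a hub has one parent in $D$ and gains at most two in Step 3. For any other inner node $j$, assign each parent to a valve edge at $j$ as follows. A parent in $D$ is assigned to its own edge. A parent added in Step 2 or 3 is assigned to the edge from $j$ to the child it shares with $j$. By Lemma~\ref{lem:valve}(ii), each edge receives at most one parent, so $j$ has at most three.

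\emph{Precision matrix.} If $a$ is uncovered, then $y_a$ has no parent, and the edges into $h_{a,k}$ have weight $\beta$. Hence $F\Omega F^\T=FF^\T+O(\beta^4)$, and by \eqref{eq:prec} it suffices to examine $\Omega^{-1}-F-F^\T+FF^\T$ entry by entry.

Off the diagonal, Step 1 contributes $-J$ to $-F-F^\T$. The entries of $FF^\T$ are sums of products $F_{il}F_{jl}$ over common children $l$, and these products are of five kinds.
\begin{enumerate}
\item[(a)] Products within a block $\sqrt W\,U$ sum to zero, in either direction, because $U$ is orthogonal.
\item[(b)] For $s\in P$ and $k\ge2$, the parents $z_{s,a,k-1}$ and $g'$ of $z_{s,a,k}$ give $b_{k-1}\beta$. The first edge of Step 2 cancels this.
\item[(c)] The parents $z_{s,a,k-1}$ and $u_1'$ of that buffer $g'$ give $b_{k-1}\beta^2$. The second edge of Step 2 cancels this.
\item[(d)] Two edges of $D$ with a common head give $\beta^2$. Step 3 cancels this, since the union of the valves has no cycle of length three or four.
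\item[(e)] Every remaining product involves an edge of weight at most $\beta^2$ into an inner node. All edges into inner nodes have weight at most $\beta$, so the product is at most $\beta^3$.
\end{enumerate}
No product arises with $l=y_a$, which has at most one parent because $P$ is a packing.

The diagonal entry at $j$, minus one, is $\Omega_{jj}^{-1}-1+\sum_lF_{jl}^2$. At $y_a$ this equals $2W$ if $a$ is covered, and $-W+3W$ otherwise. At a hub it equals $w$ in both cases, and at a port it equals $W$. At $z_{s,a,k}$ with $s\notin P$ it equals $b_{k-1}^2+w$. For $s\in P$ it equals $b_k^2(1+w+w^2)$ if $k<m$, and $W$ if $k=m$; by \eqref{eq:b} and the definition of $W$, both are $b_{k-1}^2+w+O(\beta^4)$. At an inner node it equals $w\out_j(D)+O(\beta^4)$. Since the degrees are bounded, these entrywise estimates give the claim.
\end{proof}

\section{Proofs}

\subsection{High-probability events and auxiliary lemmas}

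The function $\psi$ is convex and vanishes at zero. It satisfies $x^2/3\le\psi(x)\le x^2$ for $|x|\le1$, and $\psi(x)>1/3$ for $|x|\ge1$. Put $\ell_k^\sigma=\log\omega^\sigma_{\sigma(k)}$, and let $\rho(\sigma)$ be the Euclidean distance from $\ell^\sigma$ to the constant vectors.

\begin{lemma}\label{lem:basic}
Let $\sigma\in\bbS^p$, $\Theta=\Sigma^{-1}$ and $\theta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $\rho(\sigma)\le1$, then $\Delta_\sigma(\Sigma)\le\rho(\sigma)^2/2$.
\item[(ii)] If there are $K$ disjoint pairs $\{i,j\}$ with $|\log\omega_i^\sigma-\log\omega_j^\sigma|\ge\theta$, then $\Delta_\sigma(\Sigma)\ge K\theta^2/24$.
\item[(iii)] If $\|\Theta-I\|\le\theta$, then $\big|1/\omega_j^\sigma-\Theta_{jj}+\sum_{i\colon j\prec i}\Theta_{ij}^2\big|\le2\theta^3$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $t$ in \eqref{eq:Delta} to be the mean of $\ell^\sigma$. For (ii), whatever the value of $t$, each pair contains a node $j$ with $|\log\omega_j^\sigma-t|\ge\theta/2$, and then $\psi(\log\omega_j^\sigma-t)\ge\theta^2/12$. For (iii), let $S=\{i\colon j\prec i\}$. Marginalizing over $\sX_S$ gives $1/\omega_j^\sigma=\Theta_{jj}-\Theta_{jS}\Theta_{SS}^{-1}\Theta_{Sj}$. Now use $\|\Theta_{Sj}\|\le\theta$ and $\|\Theta_{SS}^{-1}-I\|\le2\theta$.
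\end{proof}

Let $\xi^\sigma=\hat\ell^\sigma-\ell^\sigma$, and define
\[
\cA=\Big\{\max_{\sigma\in\bbS^p}\|\xi^\sigma\|\le\sqrt p\,\eta\Big\},\qquad
\cB_\sigma=\Big\{\max_{k\in[p]}|\xi_k^\sigma|\le\eta\Big\}.
\]

\begin{lemma}\label{lem:events}
If $n\ge72p\log p$, then for every $\Sigma$ and every fixed $\sigma$, each of $\cA$ and $\cB_\sigma$ has probability at least $1-p^{-1}$.
\end{lemma}
\begin{proof}
By the Bartlett decomposition, $\xi_1^\sigma,\dots,\xi_p^\sigma$ are independent, and $\xi_k^\sigma$ is distributed as $\log(\chi_\nu^2/\nu)$ with $\nu=n-k+1\ge n/2$. Its density is proportional to $e^{-\nu\psi(x)/2}$. Convexity gives $\psi(2x)\ge2\psi(x)$, so $\int e^{-\nu\psi/4}\le2\int e^{-\nu\psi/2}$. It follows that $\bbE\exp\{n\psi(\xi_k^\sigma)/8\}\le2$.

Since $n\eta^2/24=3\log p$, Markov's inequality and a union bound show that $\max_\sigma\sum_k\psi(\xi_k^\sigma)>p\eta^2/3$ with probability at most $p!\,2^pp^{-3p}\le p^{-1}$. In the same way, $\max_k\psi(\xi_k^\sigma)>\eta^2/3$ with probability at most $2p^{-2}\le p^{-1}$. Finally, $p\eta^2\le1$, and $\psi(x)\le1/3$ implies $x^2\le3\psi(x)$.
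\end{proof}

The next lemma is used in both lower bounds. Let $H$ be a graph of maximum degree three with nodes in $[p_0]$, where $p_0\le p$, and let $V_0$ be a set of its nodes. For an orientation $D$ of $H$, let $E(D)$ be the $p_0\times p_0$ diagonal matrix with entries $w\out_j(D)\ind\{j\in V_0\}$. Suppose $H$ contains a family of disjoint ladders. Let $D$ be a random orientation in which these ladders are independent, each with law $\mu_0$, $\mu_+$ or $\mu_-$, and all other edges have fixed directions. Define $\bar D$ in the same way, with every $\mu_0$ replaced by $\mu_+$.

\begin{lemma}\label{lem:hide}
There is a universal $c_1>0$ such that the following holds when $\zeta\le c_1$ and $w\le c_1/(r^2\sqrt n)$. Let $\Lambda$ be a fixed symmetric matrix with $\|\Lambda-I\|\le1/4$, and let $\Theta(D)$ be symmetric with $\|\Theta(D)-\Lambda-E(D)\|\le\zeta$ for every realization of $D$. Let $Q$ be the law of $n$ rows that, given $D$, are independent $\Nor(0,\Theta(D)^{-1})$. Define $\bar Q$ likewise from $\bar D$ and the covariance matrix $\Lambda^{-1}\{\Lambda-E(\bar D)\}\Lambda^{-1}$. Then
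\[
\TV(Q,\bar Q)\le p^{-1}+C\sqrt{np_0}\,(\zeta+w^2).
\]
\end{lemma}
\begin{proof}
If two covariance matrices $\Sigma_1,\Sigma_2$ have eigenvalues in a fixed compact subset of $(0,\infty)$, the formula for the Gaussian divergence and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\TV\{\Nor(0,\Sigma_1)^{\otimes n},\Nor(0,\Sigma_2)^{\otimes n}\}\le C\sqrt n\,\|\Sigma_1-\Sigma_2\|_F.
\end{equation}
Define $Q'$ as $\bar Q$, but with $D$ in place of $\bar D$. The Neumann series gives
\[
\Theta(D)^{-1}=\Lambda^{-1}\{\Lambda-E(D)\}\Lambda^{-1}+O(\zeta+w^2).
\]
Applying \eqref{eq:pinsker} conditionally on $D$ yields $\TV(Q,Q')\le C\sqrt{np_0}(\zeta+w^2)$. It remains to prove $\TV(Q',\bar Q)\le p^{-1}$. After multiplying each row by the fixed matrix $\Lambda$, we may assume that the covariance matrices are $\Lambda-E(D)$ and $\Lambda-E(\bar D)$.

Let $e_j$ be the $j$-th coordinate vector. We can write
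\[
\Lambda-E(D)=\Gamma+\sum_{f}\;\sum_{j\in f\cap V_0}\Big(\frac18-w\ind\{f\text{ points out of }j\}\Big)e_je_j^\T,
\]
where $f$ runs over the edges of $H$, and $\Gamma$ is a fixed matrix with smallest eigenvalue at least $3/4-3/8>0$. Given $D$, the data can therefore be generated as a sum of independent Gaussian matrices, one for $\Gamma$ and one for each edge $f$. The term for $f$ has at most two nonzero columns, and its law is one of two laws $R_f^+,R_f^-$, according to the direction of $f$. By \eqref{eq:pinsker}, for small enough $c_1$,
\[
\TV(R_f^+,R_f^-)\le C\sqrt n\,w\le\tau:=e^{-2}/L.
\]
Hence $R_f^\pm=(1-\tau)R_f^0+\tau\tilde R_f^\pm$ for some probability measures $R_f^0$ and $\tilde R_f^\pm$.

Consequently, we may first mark each edge independently with probability $\tau$, independently of the orientation, and then generate the data from the directions of the marked edges alone. The same procedure applies to $\bar D$. If each ladder has fewer than $r$ marked rung edges, then by Lemma~\ref{lem:match} these directions have the same joint law under $D$ and $\bar D$. There are at most $p$ ladders, so
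\[
\TV(Q',\bar Q)\le p\binom{rL}{r}\tau^r\le p(eL\tau)^r=pe^{-r}\le p^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}(i) and Theorem~\ref{thm:td}}\label{pf:upper}

Centering is an orthogonal projection, so on $\cA$ we have $|\hat\rho(\sigma)-\rho(\sigma)|\le\sqrt p\,\eta$ for all $\sigma$.

Consider the exhaustive test on $\cA$. Under $H_0$, a true ordering $\sigma^*$ has $\rho(\sigma^*)=0$, so the test accepts. For any $\Sigma$, acceptance implies $\rho(\hat\sigma)^2\le4p\eta^2=288n^{-1}p\log p<\delta$, and Lemma~\ref{lem:basic}(i) gives $\Delta_{\hat\sigma}(\Sigma)<\delta$. Lemma~\ref{lem:events} completes the proof of Theorem~\ref{thm:stat}(i).

For the top-down test, acceptance on $\cA$ implies $\rho(\hat\sigma)^2\le49p^2\eta^2=3528n^{-1}p^2\log p<\delta$, and again $\Delta_{\hat\sigma}(\Sigma)<\delta$. It remains to show that under $H_0$ the test accepts on $\cB_{\sigma^*}$. By scale invariance, assume the common error variance is $1$, so that $\hat\ell^{\sigma^*}=\xi^{\sigma^*}$ and $\bar\ell\ge-\eta$.

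Fix $k$, let $S=\{\hat\sigma(1),\dots,\hat\sigma(k-1)\}$, and let $l$ be the smallest index with $\sigma^*(l)\notin S$. Then $S$ contains $\sigma^*(1),\dots,\sigma^*(l-1)$, and so
\[
\RSS(\hat\sigma(k)\mid S)\le\RSS(\sigma^*(l)\mid S)\le\RSS(\sigma^*(l)\mid\sigma^*(1),\dots,\sigma^*(l-1))\le ne^\eta.
\]
Since $\log\{n/(n-p)\}\le2p/n\le\eta$, we obtain $\hat\ell_k^{\hat\sigma}-\bar\ell\le3\eta$ for every $k$. These $p$ numbers sum to zero, so their absolute values sum to at most $6p\eta$. Thus $\hat\rho(\hat\sigma)\le6p\eta$. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:stat}(ii)}\label{pf:stat}

A \emph{loop} is a ladder together with one more node $g$ and the edges $v_r\to g\to u_1$. It has at most $5r^3$ nodes. Let $H$ consist of $K=\lfloor p/(5r^3)\rfloor$ disjoint loops, let $V_0$ contain all its nodes, and leave the remaining nodes of $[p]$ isolated with unit variance. Put $w=(24\delta/K)^{1/2}$. For large $p$ we have $w^2\le240\delta r^3/p$, which tends to zero uniformly in $\delta\le1$. Let $J$ be $\beta$ times the adjacency matrix of $H$, and let $\Lambda=I-J$.

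\emph{The two priors.} For the null prior, $D$ orients all ladders independently according to $\mu_0$. Every cycle of a loop contains a whole rung, so $D$ is acyclic. Put $D'=D$ and $\Omega=I$.

For the alternative prior, $D$ uses $\mu_+$, so every loop contains a directed cycle. Obtain $D'$ by reversing each edge $g\to u_1$. No directed path of $D'$ leads from the rail $(v_i)$ to the rail $(u_i)$, so $D'$ is acyclic. Let $\Omega^{-1}$ equal $1+w$ at each $g$, $1-w$ at each $u_1$, and $1$ elsewhere. Under both priors,
\begin{equation}\label{eq:comp}
\Omega^{-1}+E(D')=I+E(D).
\end{equation}

Let $F_1$ be $\beta$ times the adjacency matrix of $D'$. Let $\up(\cdot)$ denote the strictly upper triangular part with respect to a topological ordering of $D'$, and put $F_{k+1}=F_1+\up(F_kF_k^\T)$ for $k=1,2$. We use the model $(F_3,\Omega)$. Its edges join nodes at distance at most four in $H$, so its degrees are at most $3+6+12+24=45$. We have $F_2-F_1=O(\beta^2)$ and hence $F_3-F_2=O(\beta^3)$. Writing $\diag(\cdot)$ for the diagonal part, \eqref{eq:prec} gives
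\[
\Theta=\Omega^{-1}-J+\diag(F_2F_2^\T)+(F_3\Omega F_3^\T-F_2F_2^\T).
\]
The last term is $O(\beta^4)$. Since $H$ has no triangles, $F_1$ and $F_2-F_1$ have disjoint supports, so $\diag(F_2F_2^\T)=E(D')+O(\beta^4)$. With \eqref{eq:comp}, this shows that
\begin{equation}\label{eq:loop}
\Theta=\Lambda+E(D)+O(w^2).
\end{equation}
In particular $\Theta=I+O(\beta)$. For large $p$, the null prior is supported on $\cS_p^=(45)$ and the alternative prior on $\cS_p(45)$.

\emph{Separation.} Take any realization of the alternative and any $\sigma$, and let $D_\sigma$ be the acyclic orientation of $H$ induced by $\sigma$. By \eqref{eq:loop} and Lemma~\ref{lem:basic}(iii),
\[
1/\omega_j^\sigma=1+w\{\out_j(D)-\out_j(D_\sigma)\}+O(\beta^3).
\]
On each loop, the integers in braces sum to zero. They are not all zero. Otherwise the edges of that loop on which $D_\sigma$ differs from $D$ would form a nonempty subgraph of $D_\sigma$ with equal in-degree and out-degree at every node, and such a subgraph contains a directed cycle. Each loop thus has a node where the integer is at least $1$ and a node where it is at most $-1$. For large $p$, the values of $\log\omega_j^\sigma$ at these two nodes differ by at least $w$. Lemma~\ref{lem:basic}(ii) gives $\Delta_\sigma(\Sigma)\ge Kw^2/24=\delta$.

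\emph{Indistinguishability.} If $n\le c\,\delta^{-1}p/(\log p)^7$ with $c$ small enough, then $nw^2r^4\le240n\delta r^7/p\le c_1^2$. Lemma~\ref{lem:hide} applies to both priors with $\zeta=Cw^2$ and the same $\bar Q$. The two laws of $X$ are therefore at total variation distance at most
\[
2p^{-1}+C(\sqrt n\,w)(\sqrt p\,w)\le2p^{-1}+Cr^{-1/2}.
\]
This is less than $1/3$ for large $p$, so no test succeeds. \hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:red}}\label{pf:red}

Use the model of Section~\ref{sec:model} with
\[
w=\frac1{Nr^2\sqrt n},\qquad m=N+\big\lceil400\sqrt\delta/w\big\rceil.
\]
By \eqref{eq:p0}, $p_0\le\bar p<p$ for a suitable $C_0$, so at least one node is isolated. We have $400\sqrt\delta\le mw\le400\sqrt{\delta_0}+2r^{-2}$, and $r\ge2\log N$. Together with \eqref{eq:b}, this gives
\[
W\ge200\sqrt\delta,\qquad w\le2W/N,
\]
and $W$ can be made smaller than any given universal constant by choosing $\delta_0$ small and $N_0$ large. By Lemma~\ref{lem:model}, both $\Lambda$ and $\Theta$ are $I+O(\sqrt W)$. Hence $\|\Lambda-I\|\le1/4$ and $\Sigma_P\in\cS_p(3)$.

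\emph{Part (i).} If $P$ is an exact cover, Step 4 gives $\Omega=I$.

\emph{Part (ii).} Apply Lemma~\ref{lem:hide}, with $H$ the union of the valves, $V_0$ the set of inner nodes, and $\zeta=C\beta^3$. The orientation $\bar D$ puts each valve independently in an idealized state. By Lemma~\ref{lem:valve}(i), the law of $E(\bar D)$ does not depend on $P$, and so neither does $\bar Q$. Moreover,
\[
np_0\beta^6\le28Nr^3(mw)(nw^2)\le28/N.
\]
The isolated nodes have the same law for every $P$ and are independent of the rest. Thus $\TV(Q_P,Q_\emptyset)\le2p^{-1}+CN^{-1/2}\le1/10$.

\emph{Part (iii).} Define $P(\sigma)=\{s\colon q_{s,a}\prec y_a\text{ for all }a\in T_s\}$, and suppose $\Delta_\sigma(\Sigma_P)<\delta$. An isolated node has conditional variance $1$, and $\delta\le W^2/40000<(W/40)^2/24$. By Lemma~\ref{lem:basic}(ii), $|\log\omega_j^\sigma|<W/40$ for every $j$, and hence $|1/\omega_j^\sigma-1|\le W/20$.

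On the other hand, Lemmas~\ref{lem:model} and~\ref{lem:basic}(iii) give $1/\omega_j^\sigma-1=WM(j)+O(W^{3/2}+w)$ at the following nodes:
\begin{align*}
M(y_a)&=\sum_{s\colon a\in T_s}\ind\{q_{s,a}\prec y_a\}-1,\\
M(q_{s,a})&=\ind\{y_a\prec q_{s,a}\}-\sum_{a'\in T_s}U_{a'a}^2\,\ind\{q_{s,a}\prec z_{s,a',m}\},\\
M(z_{s,a,m})&=\ind\{z_{s,a,m-1}\prec z_{s,a,m}\}-\sum_{a'\in T_s}U_{aa'}^2\,\ind\{z_{s,a,m}\prec q_{s,a'}\}.
\end{align*}
By the choice of $\delta_0$ and $N_0$, the error term is at most $W/20$, so $|M(j)|\le1/10$. Each $M(j)$ is an integer multiple of $1/9$, and must therefore vanish.

Fix $s$ and $a_0\in T_s$. The squared entries in each row and each column of $U$ are positive and sum to one. So $M(q_{s,a})=0$ shows that $q_{s,a}\prec y_a$ if and only if $z_{s,a_0,m}\prec q_{s,a}$. Similarly, $M(z_{s,a_0,m})=0$ shows that the latter relation holds for all three $a\in T_s$ or for none. Hence $q_{s,a}\prec y_a$ if and only if $s\in P(\sigma)$. Now $M(y_a)=0$ says that each element lies in exactly one triple of $P(\sigma)$.

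\emph{Part (iv).} The model for the empty packing is built from the instance alone. Its orientation, its weights and a Gaussian sample from it can be computed in polynomial time to any polynomial number of digits, outside an event of arbitrarily small constant probability. Each of the $np$ entries of $X$ has a bounded density. Carrying $O(\log(np))$ more digits than the rounding retains therefore reproduces the rounded matrix with probability at least $0.99$. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:post}}\label{pf:post}

We first show that the posterior favors orderings that fit, without any condition on the edge weights. In this section, constants may depend on the hyperparameters.

\begin{lemma}\label{lem:post}
Let $\Sigma=\Sigma(B,I)\in\cS_p^=(3)$, and suppose all nodes outside a set $V$ of size $p_0\ge1$ are isolated. There is a constant $C_1$ such that, if $\delta\le1$ and $n\delta\ge C_1p_0\log p$, then with probability at least $1-p^{-1}$,
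\[
\pi_n\{\sigma\colon\Delta_\sigma(\Sigma)\ge\delta\}\le p^{-1}.
\]
\end{lemma}
\begin{proof}
Let $\hat\Sigma=X^\T X/n$. By Bernstein's inequality and a union bound, with probability at least $1-p^{-1}$ all entries of $\hat\Sigma-\Sigma$ are at most $\eta'=C(n^{-1}\log p)^{1/2}\le1$ in absolute value. We work on this event.

Fix $\sigma$ with $\Delta_\sigma(\Sigma)\ge\delta$, and let $G$ attain the maximum in \eqref{eq:post}. Let $\sigma'$ list the nodes of $V$ first, in a fixed true ordering, and then the other nodes in the order given by $\sigma$. Obtain $G'$ from $G$ by giving the nodes of $V$ their true parent sets. Then $G'\in\cG_p^{\sigma'}(\din)$ and $|G'|\le|G|+3p_0$.

Let $\tilde B$ contain the least squares coefficients of $G$ in the columns indexed by $V$, and zeros in the other columns. Put $\tilde\Theta=(I-\tilde B)(I-\tilde B)^\T$ and $\Theta=\Sigma^{-1}$. Least squares on the true parents fits at least as well as the true coefficients, so
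\begin{equation}\label{eq:rss}
\RSS(G)-\RSS(G')\ge n\tr\{\hat\Sigma(\tilde\Theta-\Theta)\}.
\end{equation}
Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma^{1/2}\tilde\Theta\Sigma^{1/2}$. Their product is one. Since $\tilde B$ is consistent with $\sigma$,
\[
A:=\tr\{\Sigma(\tilde\Theta-\Theta)\}=\sum_i\psi(\log\lambda_i)
=2\,\mathrm{KL}\{\Nor(0,\Sigma)\,\|\,\Nor(0,\tilde\Theta^{-1})\}\ge2\delta.
\]
The elementary bound $\psi(\log\lambda)\ge(\lambda-1)^2/\{2\max(1,\lambda)\}$ implies $(\lambda-1)^2\le4\psi(\log\lambda)+4\psi(\log\lambda)^2$. As $\|\Theta\|\le2$, it follows that
\[
\|\tilde\Theta-\Theta\|_F^2\le16(A+A^2)\le32A^2/\delta.
\]
The matrix $\tilde\Theta-\Theta$ has at most $2p_0(\din+1)^2$ nonzero entries. By the Cauchy--Schwarz inequality, for large enough $C_1$,
\[
\big|\tr\{(\hat\Sigma-\Sigma)(\tilde\Theta-\Theta)\}\big|\le8(\din+1)\,\eta'(p_0/\delta)^{1/2}A\le A/2.
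\]
So \eqref{eq:rss} gives $\RSS(G)-\RSS(G')\ge n\delta$. Also $\RSS(G)\le n\tr\hat\Sigma\le3np$, and hence $\log\{\RSS(G)/\RSS(G')\}\ge\delta/(3p)$. Enlarging $C_1$ if necessary, we find
\[
\log\frac{\pi_n(\sigma')}{\pi_n(\sigma)}\ge\phi(G')-\phi(G)\ge\frac{\alpha n\delta}6-Cp_0\log p\ge(p_0+1)\log p.
\]
The ordering $\sigma$ is determined by $\sigma'$ and the positions of the nodes of $V$ in $\sigma$, so each $\sigma'$ has at most $p^{p_0}$ preimages. Summing over $\sigma$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Suppose such a sampler exists. Given an instance of size $N$, put $p=N^k$ with $k=\lceil7\max(1,1/\vartheta)\rceil$, and let $\delta=N^6/n$. Then $n,p\ge N^7$, $\delta\le1/N$ and $\bar p\le2C_0N^5(k\log N)^5$. For large $N$, Proposition~\ref{prop:red} applies, and $n\delta=N^6\ge C_1\bar p\log p$.

Generate $X$ from $Q_\emptyset$, run the sampler to obtain $\sigma$, and check whether $P(\sigma)$ is an exact cover. The check always fails if the instance has no exact cover. Suppose it has one, say $P$. Under $Q_P$, Lemma~\ref{lem:post} and the guarantee of the sampler apply to every realization of $\Sigma_P$. They show that $\Delta_\sigma(\Sigma_P)<\delta$ with probability at least $1/2-2p^{-1}$, and in that case the check is passed by Proposition~\ref{prop:red}(iii). By parts (ii) and (iv) of that proposition, it is passed on the generated data with probability at least $1/2-2p^{-1}-0.11>1/3$. Repeating the procedure places the exact cover problem in $\RP$.
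\end{proof}

\end{document}
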